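# Fisher Efficiency to Second Order in a Single Pass

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martens showed that a stochastic 2nd-order method has expected excess objective $\operatorname{tr}(H^{*-1}\Sigma_g)/(2k)+O(1/k^2)$ after $k$ training cases. His theorem assumes a quadratic objective, constant gradient covariance, and a curvature matrix supplied in advance. For non-quadratic objectives, the best published single-pass remainder we know of is $O(k^{-3/2})$. We obtain a remainder of $O(n^2/k^2)$ for smooth convex losses in $n$ dimensions, with parameter-dependent noise and unknown curvature. The bound has no logarithmic factors, does not involve the condition number, holds once $k$ is a constant multiple of $n$, and is optimal in both $n$ and $k$. Our method also reproduces the *coefficient* of $1/k^2$ attained by the empirical risk minimizer, to any desired accuracy. It replaces iterate averaging by a quadratic summary of the data, corrected using a small random sample of retained cases.

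**Keywords:** natural gradient methods, 2nd-order optimization, Fisher efficiency, convergence rate, single-pass learning

## 1. Introduction and Overview

Stochastic 2nd-order methods, including natural gradient descent (Amari, 1998), take steps of the form
$$\theta_{k+1}=\theta_k-\alpha_kB^{-1}g_k(\theta_k),\tag{1}$$
where $g_k$ is a stochastic gradient of an objective $h$ and $B$ is a curvature matrix. Martens (2020, Theorems 5 and 6) analyzed this iteration with decaying step-sizes and with iterate averaging. In the most favorable case, where $B$ is the Hessian $H^*$ at the optimum $\theta^*$, both theorems bound the expected excess objective by
$$\frac{\operatorname{tr}(H^{*-1}\Sigma_g)}{2k}+O\!\left(\frac1{k^2}\right).\tag{2}$$
Here $\Sigma_g$ is the gradient covariance. For a well-specified model the first term is the Cramér–Rao value. Averaging attains it for every $B$, so the benefit of curvature information lies in the second term, which is then free of the condition number.

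These theorems assume that $h$ is quadratic, that $\Sigma_g$ does not vary with $\theta$, and that $B$ is given. None of this holds in logistic regression, for example. Work on non-quadratic objectives has recovered the first term of eqn. 2, but with remainders between $k^{-7/6}$ and $k^{-3/2}$.

In this paper we remove the three assumptions and keep the $1/k^2$ remainder. **Section 2** describes the losses we allow. **Section 3** describes the method, which changes how the final estimate is formed from the iterates. **Section 4** states the main theorem. Besides extending eqn. 2, it shows that a single pass can match the expected objective of the empirical risk minimizer (ERM) up to $o(1/k^2)$. Earlier work is discussed in **Section 4.2**, and **Section 5** gives two lower bounds. The proofs are in the appendices.

## Table of Notation

| Notation | Description |
|---|---|
| $n$, $k$ | dimension of $\theta$, number of cases seen |
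| $\ell_i$, $g_i$, $H_i$ | loss on case $i$, its gradient, its Hessian |
| $h$, $h_k$ | expected objective, and $\frac1k\sum_{i\le k}\ell_i$ |
| $H^*$, $\Sigma_g$ | Hessian of $h$ and covariance of $g_i$, both at $\theta^*$ |
| $\lVert v\rVert_A$ | $\sqrt{v^\top Av}$ |
| $\hat\theta_k$, $\tilde\theta_k$ | our estimate, the ERM |
| $m$ | storage parameter |
| $\Lambda$ | $\log(e+k/n)$ |

## 2. Learning Framework

The cases $\xi_1,\xi_2,\dots$ are i.i.d., and $\ell_i(\theta)=\ell(\theta;\xi_i)$. The objective $h=\mathrm E[\ell_i]$ has a minimizer $\theta^*\in\mathbb R^n$ at which $H^*$ is positive definite. We are given a starting point $\theta_0$ and a constant $K\ge1$ for which the following hold.

**A1 (smoothness).** Each $\ell_i$ is convex and four times continuously differentiable. There is a positive semi-definite matrix $S_i=S(\xi_i)$ such that, for all $\theta$ and $j=2,3,4$,
$$|D^j\ell_i(\theta)[v_1,\dots,v_j]|\le\|v_1\|_{S_i}\cdots\|v_j\|_{S_i}.$$

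**A2 (tails).** Whenever $\|v\|_{H^*}=1$,
$$\mathrm E\exp\big(\|v\|_{S_i}^2/K\big)\le2,\qquad \mathrm E\exp\big(\|g_i(\theta^*)\|_{H^{*-1}}/(K\sqrt n)\big)\le2.$$

**A3 (initialization).** We have $\|\theta_0-\theta^*\|_{H^*}\le K$, and at least one of the following holds:

- (a) a matrix $P$ with $H^*/K\preceq P\preceq KH^*$ is given;
- (b) $\Pr(v^\top H_i(\theta_0)v\le t)\le K\sqrt t$ whenever $\|v\|_{H^*}=1$ and $t>0$.

Under A3(b) the method is given no curvature matrix. We assume neither global strong convexity nor that the model is well specified. All three conditions are unchanged by affine reparameterization, so $K$ does not measure the conditioning of $H^*$.

A quadratic with light-tailed additive noise satisfies these conditions with $S_i=H^*$. Least squares and logistic regression satisfy A1 with $S_i=x_ix_i^\top$, where $x_i$ is the input. In both models $H_i$ is also the Fisher matrix of case $i$. For logistic regression with inputs $\mathcal N(0,\Gamma)$ and $\theta_0=0$, we have $c\Gamma\preceq H^*\preceq\Gamma/4$ with $c>0$ depending only on $\|\theta^*\|_\Gamma$. So A2 and A3(b) hold with $K$ depending only on $\|\theta^*\|_\Gamma$, for every $n$ and every $\Gamma\succ0$.

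## 3. A Replacement for Averaging

### 3.1 The Underlying Iterates

Under A3(a) we run a projected version of eqn. 1:
$$\theta_1=\theta_0,\qquad\theta_{i+1}=\Pi\Big(\theta_i-\frac{1}{\mu(i+1)}P^{-1}g_i(\theta_i)\Big).\tag{3}$$
Here $\Pi$ is the projection, in the $P$-norm, onto $\{\theta:\|\theta-\theta_0\|_P\le6K^{3/2}\}$. The constant $\mu>0$ depends only on $K$ and is chosen in Lemma 10.

Under A3(b) we learn $P$ as we go. Divide the stream into blocks of lengths $C_0n,\,2C_0n,\,4C_0n,\dots$, where $C_0$ is a large even integer. On the first half of a block, average the matrices $H_i(\theta_0)$. On the second half, run eqn. 3 afresh with this average in place of $P$. The end point of that run serves as $\theta_i$ for every $i$ in the next block. In the first block we put $\theta_i=\theta_0$, and from now on $P$ denotes that block's average.

In both versions $\theta_i$ depends only on $\xi_1,\dots,\xi_{i-1}$. These iterates need not be efficient.

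### 3.2 Reconstructing the Training Objective

Let $q_i$ be the 2nd-order Taylor polynomial of $\ell_i$ at $\theta_i$, and fix an integer $m\ge n$. Independently of everything else, retain case $i$ with probability
$$p_i=\min\Big\{1,\ \frac mi\log^2\Big(e+\frac in\Big)\Big\}.$$
Put $w_i=1/p_i$ if the case is retained, and $w_i=0$ otherwise. After $k$ cases, define
$$\hat h(\theta)=\frac1k\sum_{i\le k}\Big[q_i(\theta)+w_i\big(\ell_i(\theta)-q_i(\theta)\big)\Big],\qquad B=\frac1k\Big(\sum_{i\le k}H_i(\theta_i)+nP\Big).$$
Let $z_0$ minimize the damped quadratic $\frac1k\sum_iq_i(\theta)+\frac n{2k}\|\theta-\theta_0\|_P^2$, whose Hessian is $B$. Then take two steps on $\hat h$:
$$z_{j+1}=z_j-B^{-1}\nabla\hat h(z_j)\quad(j=0,1),\qquad\hat\theta_k=z_2.\tag{4}$$

The sums $\sum q_i$ and $\sum w_iq_i$ take $O(n^2)$ memory. The expected number of retained cases is at most $m+m\Lambda^2\log(k/m)\le2m\Lambda^3$. Every other case costs one gradient and one Hessian evaluation, plus one further evaluation under A3(b), and is then discarded. For a fixed $m$ the method does not need to know $k$ in advance.

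## 4. Convergence Speed

An unconstrained ERM may fail to exist, as in logistic regression on separable data. We therefore let $\tilde\theta_k$ be a minimizer of $h_k$ over $\|\theta-\theta^*\|_{H^*}\le1$. The proof shows that it is the unique unconstrained minimizer except with probability $O((n/k)^4)$.

**Theorem 1.** *Suppose A1–A3 hold. There are constants $C_0$ and $C$, depending only on $K$, such that for all $k\ge C_0n$ and $n\le m\le n^{2/3}k^{1/3}$,*
$$\left|\mathrm E[h(\hat\theta_k)]-h(\theta^*)-\frac{\operatorname{tr}(H^{*-1}\Sigma_g)}{2k}\right|\le C\,\frac{n^2}{k^2}.\tag{5}$$
*Moreover,*
$$\Big|\mathrm E[h(\hat\theta_k)]-\mathrm E[h(\tilde\theta_k)]\Big|+\mathrm E\|\hat\theta_k-\tilde\theta_k\|_{H^*}^2\le C\,\frac nm\cdot\frac{n^2}{k^2}.\tag{6}$$

The idea is as follows. Replacing $\ell_i$ by $q_i$ changes its gradient near $\theta^*$ by about $n/i$. These errors need not cancel, and their sum can grow like $n\log k$. The retained cases turn that sum into an error of variance $O(n^3/m)$ whose mean is zero *conditionally on the whole data set*.

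The conditioning matters. An arbitrary perturbation of the ERM of size $1/k$ can change the expected objective by $k^{-3/2}$, through its correlation with the ERM's own error. The sampling error has no such correlation, so to leading order only its square contributes.

### 4.1 Some Consequences of Theorem 1

For a well-specified model $\Sigma_g=H^*$, and eqn. 5 becomes
$$\mathrm E[h(\hat\theta_k)]-h(\theta^*)=\frac n{2k}\Big(1+O\Big(\frac nk\Big)\Big).$$
The method is thus Fisher efficient whenever $k/n\to\infty$ with $K$ bounded, however ill-conditioned the problem. Relative to the Cramér–Rao value it wastes $O(n)$ cases, and this number does not grow with $k$.

Relative to the ERM, eqn. 6 bounds the number of wasted cases by $O(n^2/m)$. This is the *deficiency* of Hodges and Lehmann (1970). For a fixed problem, if $m$ is allowed to grow with the horizon, however slowly, then
$$\mathrm E[h(\hat\theta_k)]=\mathrm E[h(\tilde\theta_k)]+o(1/k^2).$$
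For the largest allowed $m$ the gap is $O((n/k)^{7/3})$. In regular parametric models, the $1/k^2$ term is the one by which maximum likelihood is preferred to other efficient estimators with the same bias (Rao, 1961; Efron, 1975). A single pass therefore preserves this advantage.

### 4.2 Related Results

The closest results give non-asymptotic bounds, with the exact leading constant, on the squared parameter error or squared gradient norm. For averaged stochastic gradient descent the remainder is $O(k^{-7/6})$ in Moulines and Bach (2011) and $O(k^{-5/4})$ in Gadat and Panloup (2023). Sheshukova et al. (2025) use Richardson–Romberg extrapolation and get a root-mean-square remainder $O(k^{-3/4})$, which gives $O(k^{-5/4})$ after squaring. ROOT-SGD (Li et al., 2022) reaches $O(k^{-3/2})$. These methods use only gradients, and several need less smoothness and fewer moments than we do. Their remainders depend on the condition number.

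Online Newton methods are known to be efficient at order $1/k$ (Bottou and LeCun, 2005; Bercu et al., 2020; Godichon-Baggioni et al., 2026; Wang et al., 2026). Frostig et al. (2015) give a single-pass method whose excess risk has ratio tending to one with that of the ERM. We know of no result in this line that matches the ERM at order $1/k^2$.

For the ERM itself, second-order expansions in fixed dimension are classical (e.g. Rilstone et al., 1996). Ostrovskii and Bach (2021) obtain the order $n/k$ at sample sizes nearly linear in $n$, and Mourtada (2022) obtains the $n^2/k^2$ correction for least squares. Lemma 7 proves the corresponding bound under A1 and A2.

The ingredients of our method are not new. Accumulating quadratic models is the idea behind the extended Kalman filter (Bertsekas, 1996) and renewable estimation (Luo and Song, 2020). Correcting Taylor models with a reweighted subsample is used in subsampling MCMC (Bardenet et al., 2017; Quiroz et al., 2019), and the weights are those of Horvitz and Thompson (1952). Daxberger et al. (2023) combine quadratic penalties with replay in a similar way for continual learning. Our contributions are the retention schedule and the analysis.

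## 5. Lower Bounds

The order $n^2/k^2$ in eqn. 5 cannot be improved, even with unlimited access to the data. The following is a bounded-parameter version of a result of Mourtada (2022).

**Proposition 2.** *Consider the loss $\frac12(y-x^\top\theta)^2$ with $x\sim\mathcal N(0,I)$, $y\mid x\sim\mathcal N(x^\top\theta^*,1)$, $\theta_0=0$ and $\|\theta^*\|\le4\pi$. These problems satisfy A1–A3 with an absolute $K$. For $k\ge8n$ and any estimator $\hat\theta$, one of them has*
$$\mathrm E[h(\hat\theta)]-h(\theta^*)\ge\frac n{2k}+\frac{n^2}{4k^2}.$$

Our second bound concerns storage. Consider any method, possibly randomized, that evaluates the gradient and Hessian of each arriving case at one point of its choice. It then either discards the case, or retains it and learns it completely.

**Proposition 3.** *There is a family of one-dimensional problems, satisfying A1–A3 with an absolute $K$, with the following property. Suppose such a method retains at most $M$ cases in expectation, and $k\ge C(M+1)$. Then on some member of the family its output satisfies*
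$$\mathrm E\big(\hat\theta-\arg\min h_k\big)^2\ge\frac{c}{(M+1)k^2},$$
*where $c$ and $C$ are positive absolute constants.*

Taking $M=0$ shows that eqn. 1 cannot track the ERM to within $o(1/k)$, whatever step-sizes or averaging it uses. Under A3(a) our method belongs to this class with $M\le2m\Lambda^3$. So for $n=1$ the distance bound in eqn. 6 is optimal up to the factor $\Lambda^3$.

## 6. Conclusions and Open Questions

The two-term bound of eqn. 2 extends to non-quadratic objectives with unknown curvature, and its second term can be made to agree with that of the ERM. This requires a different output rule, smooth convex losses, light tails, and a small store of cases. Our constant also absorbs the dependence on the starting point, which the quadratic theory displays explicitly. Three questions remain.

- Can eqn. 6 be achieved with storage that does not grow with $k$?
- What is the best dependence on $\|\theta_0-\theta^*\|_{H^*}$?
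- In non-linear models, where the per-case Fisher and Hessian differ, how much is lost by summarizing with the Fisher?

## Appendix A. Proof of Theorem 1

The method and the claims are affine invariant, so we take $\theta^*=0$, $H^*=I$ and $h(0)=0$. Unmarked norms are Euclidean or operator norms, and $\|v\|_i=\|v\|_{S_i}$. Put
$$\epsilon_i=\min\{1,\sqrt{n/i}\},\qquad\epsilon=\epsilon_k,\qquad\nu=n/m.$$
Since $\epsilon^{2/3}\le\nu\le1$, we have $\Lambda^j\epsilon^{3/4}\le C_j\nu$ for each fixed $j$. We use this repeatedly.

For a random quantity $Y$, we write $Y=\mathcal O_p(a)$ if $(\mathrm E\|Y\|^p)^{1/p}\le Ca$. We write $Y=\mathcal O(a)$ if this holds for each fixed $p$, once $C_0$ is large enough in terms of $K$ and $p$. The constant $C$ may depend on $K$, $p$ and $C_0$, but not on $n$, $m$, $k$ or a case index. By Hölder's inequality $\mathcal O(a)\mathcal O(b)=\mathcal O(ab)$. The proof uses finitely many values of $p$, so $C_0$ can be fixed at the end as a function of $K$.

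### A.1 Preliminary Estimates

By A1 and A2, the derivatives of $h$ of orders 2, 3 and 4 are bounded by a constant. Lemma 10 gives $\theta_i=\mathcal O(\epsilon_i)$ and $P,P^{-1}=\mathcal O(1)$. Define
$$u=-\nabla h_k(0).$$
By eqn. 13, $u=\mathcal O(\epsilon)$, and the same holds if one case is left out of the sum.

By A2, $\|S_i\|\le\operatorname{tr}S_i=\mathcal O(n)$. Also, $\|v\|_i=\mathcal O(a)$ whenever $v=\mathcal O(a)$ is independent of $\xi_i$. Separating the $i$-th term of $u$, we get
$$\|g_i(0)/k\|_i=\mathcal O(\epsilon^2),\qquad\|u\|_i=\mathcal O(\epsilon),\qquad\|\theta_i\|_i=\mathcal O(\epsilon_i).\tag{7}$$
Finally, A1 gives
$$\big|v^\top\big(H_i(\theta)-H_i(\theta')\big)v'\big|\le\min\{\|\theta-\theta'\|_i,\,2\}\,\|v\|_i\|v'\|_i.\tag{8}$$

Throughout, $(a_i)$ stands for either the constant sequence $1$ or the sequence $(w_i)$.

**Lemma 4.** *Let $c_i\ge0$ be functions of the cases with $c_i=\mathcal O(\epsilon_i^j)$. Then $\frac1k\sum_{i\le k}a_ic_i$ is $\mathcal O(1)$, $\mathcal O(\epsilon)$ or $\mathcal O(\Lambda\epsilon^2)$ for $j=0,1,2$ respectively. The same bounds hold for $\frac1k\sum_{i\le k}a_ir_i$ if the vectors $r_i$ satisfy $|v^\top r_i|\le c_i\|v\|_i$ for all $v$.*

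**Proof.** Cut $\{1,\dots,k\}$ at $n,2n,4n,\dots$, and consider a piece with right endpoint $N$. On this piece $\epsilon_i\le\sqrt{2n/N}$. By Lemma 9, the sums $\sum a_i$ and $\sum a_iS_i$ over the piece are $\mathcal O(N)$. The weights are independent of the cases, so Minkowski's inequality, applied conditionally on the weights, gives
$$\sum a_ic_i=\mathcal O\big(N(n/N)^{j/2}\big),\qquad\sum a_ic_i^2=\mathcal O\big(N(n/N)^j\big).$$
By Cauchy–Schwarz,
$$\Big\|\sum a_ir_i\Big\|\le\Big\|\sum a_iS_i\Big\|^{1/2}\Big(\sum a_ic_i^2\Big)^{1/2},\tag{9}$$
which is also $\mathcal O(N(n/N)^{j/2})$. Summing over the pieces gives $\mathcal O(k)$, $\mathcal O(\sqrt{nk})$ and $\mathcal O(n\Lambda)$ respectively. ∎

**Lemma 5.** *There is a random $X=\mathcal O(1)$ such that, for all $\theta$ and $f\in\{h_k,\hat h\}$:*

- (a) $\|\nabla^2f(\theta)\|\le X$;
- (b) $\|\nabla^2h_k(\theta)-I\|\le X(\Lambda\|\theta\|+\epsilon)$;
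- (c) $\|\nabla^2\hat h(\theta)-B\|\le X(\Lambda\|\theta\|+\nu/\Lambda^2)$;
- (d) $\|(\nabla^2f(\theta)-\nabla^2f(u))u\|\le X\epsilon\|\theta-u\|^{7/8}$.

*Moreover, $B-I=\mathcal O(\Lambda\epsilon)$ and $B^{-1}=\mathcal O(1)$.*

**Proof.** Let $\bar S=\frac1k\sum a_iS_i$, which is $\mathcal O(1)$ by Lemma 9. Part (a) follows from $0\preceq H_i\preceq S_i$.

Take $N=k$ and $R^2=4K\Lambda$ in Lemma 9. The variable $Z$ there is $\mathcal O(\epsilon^2)$ for unit weights. For the weights $w_i$ it is $\mathcal O(\epsilon^2+\nu/\Lambda^2)$, because $n/(kp_k)=\max\{\epsilon^2,\nu/\Lambda^2\}$. From eqn. 8 and $\|v\|_i^2\le2R^2+2(\|v\|_i-R)_+^2$, we get for arbitrary points $y_i,y_i'$
$$\Big\|\frac1k\sum a_i\big(H_i(y_i)-H_i(y_i')\big)\Big\|\le\frac{2R^2}k\sum a_i\|y_i-y_i'\|_i+4Z.$$
To bound the right-hand side, note that
$$\frac1k\sum a_i\|\theta\|_i\le\Big(\frac1k\sum a_i\Big)^{1/2}\|\bar S\|^{1/2}\|\theta\|,\qquad\frac1k\sum a_i\|\theta_i\|_i=\mathcal O(\epsilon),$$
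the latter by Lemma 4. Lemma 9 also gives $\nabla^2h_k(0)-I=\mathcal O(\epsilon)$.

With unit weights, the choice $(y_i,y_i')=(\theta,0)$ proves (b), and $(\theta_i,0)$ proves $B-I=\mathcal O(\Lambda\epsilon)$. With the weights $w_i$, the choice $(\theta,\theta_i)$ proves (c), since
$$\nabla^2\hat h(\theta)-B=\frac1k\sum w_i\big(H_i(\theta)-H_i(\theta_i)\big)-\epsilon^2P.\tag{10}$$

For (d), put $\beta_i=\min\{\|\theta-u\|_i,2\}$, so that $\beta_i^{16/7}\le2\|\theta-u\|_i^2$. By eqn. 8, eqn. 9 and Hölder's inequality, the left-hand side of (d) is at most
$$\|\bar S\|^{1/2}\Big(\frac1k\sum a_i\beta_i^2\|u\|_i^2\Big)^{1/2}\le\|\bar S\|^{1/2}\big(2\|\bar S\|\|\theta-u\|^2\big)^{7/16}\Big(\frac1k\sum a_i\|u\|_i^{16}\Big)^{1/16}.$$
The last factor is $\mathcal O(\epsilon)$ by eqn. 7 and Lemma 4.

Finally, $B\succeq\epsilon^2P$ gives
$$\|B^{-1}\|\le2+\epsilon^{-2}\|P^{-1}\|\,\mathbf 1\{\|B-I\|>1/2\}.$$
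By Markov's inequality the indicator is $\mathcal O(\epsilon^2)$, so $B^{-1}=\mathcal O(1)$. ∎

Next define the Taylor errors
$$\rho_i=g_i(u)-\nabla q_i(u),\qquad\rho_i'=\big(H_i(u)-H_i(\theta_i)\big)u.$$
By A1 and eqn. 7, both satisfy the vector hypothesis of Lemma 4 with $j=2$. Hence
$$\rho_i,\ \rho_i'=\mathcal O(\sqrt n\,\epsilon_i^2),\qquad\frac1k\sum a_i\rho_i,\ \ \frac1k\sum a_i\rho_i'=\mathcal O(\Lambda\epsilon^2).\tag{11}$$

**Lemma 6.** *Let $\zeta=\nabla\hat h(u)-\nabla h_k(u)$ and $\zeta'=(\nabla^2\hat h(u)-\nabla^2h_k(u))u$. Both have mean zero conditionally on the cases. Both are $\mathcal O(\Lambda\epsilon^2)$ and $\mathcal O_2(\sqrt\nu\,\epsilon^2)$.*

**Proof.** We have $\zeta=\frac1k\sum(w_i-1)\rho_i$, so the first bound follows from eqn. 11. Given the cases, the $\rho_i$ are fixed, and the $w_i$ are independent with mean $1$ and variance $1/p_i-1$. This variance is zero for $i\le m$. Therefore
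$$\mathrm E\|\zeta\|^2\le\frac C{k^2}\sum_{i>m}\frac{i}{m\log^2(e+i/n)}\cdot\frac{n^3}{i^2}\le\frac{C'n^3}{mk^2}=C'\nu\epsilon^4.$$
The same argument applies to $\zeta'$, with $\rho_i'$ in place of $\rho_i$. ∎

### A.2 The Empirical Risk Minimizer

Write $\tilde\theta=\tilde\theta_k$ and $\tilde d=\tilde\theta-u$. Let $\tilde A$ be the average of $\nabla^2h_k$ over the segment from $u$ to $\tilde\theta$.

**Lemma 7.** *The vectors $\nabla h_k(u)$, $\tilde d$ and $(\tilde A-I)u$ are $\mathcal O(\epsilon^2)$, and $\nabla h_k(\tilde\theta)=\mathcal O(\epsilon^4)$. Moreover,*
$$\big|\mathrm E[h(\tilde\theta)]-\operatorname{tr}(\Sigma_g)/(2k)\big|\le C\epsilon^4.$$

**Proof.** By eqn. 7, eqn. 8 and Lemma 4 with $j=0$, we have $(\nabla^2h_k(tu)-\nabla^2h_k(0))u=\mathcal O(\epsilon^2)$, uniformly in $t\in[0,1]$. Hence $(\nabla^2h_k(tu)-I)u=\mathcal O(\epsilon^2)$. Integrating over $t$ gives $\nabla h_k(u)=\mathcal O(\epsilon^2)$.

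Let $G$ be the event that $X\le\epsilon^{-1/4}$ and $\|u\|\le\epsilon^{3/4}$. By Markov's inequality, $\mathbf 1_{G^c}=\mathcal O(\epsilon^8)$. If $C_0$ is large, Lemma 5(b) shows that on $G$ the function $h_k$ is $\frac12$-strongly convex on the ball of radius $\sqrt\epsilon$. Its minimizer over that ball has norm at most $4\|u\|<\sqrt\epsilon$. By convexity this point is the unique global minimizer, so it equals $\tilde\theta$.

Thus on $G$ we have $\nabla h_k(\tilde\theta)=0$ and $\|\tilde d\|\le2\|\nabla h_k(u)\|$. Off $G$ we have $\|\tilde\theta\|\le1$ and $\|\nabla h_k(\tilde\theta)\|\le\|u\|+X$. This proves the bounds on $\tilde d$ and $\nabla h_k(\tilde\theta)$. Lemma 5(d) then gives $(\tilde A-\nabla^2h_k(u))u=\mathcal O(\epsilon^{11/4})$, and so $(\tilde A-I)u=\mathcal O(\epsilon^2)$.

For the last claim, the identity $\tilde d=\nabla h_k(\tilde\theta)-\nabla h_k(u)-(\tilde A-I)\tilde d$ gives
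$$u^\top\tilde d=-u^\top\nabla h_k(u)+\mathcal O(\epsilon^4).$$
We expand $h(\tilde\theta)$ and $u^\top\nabla h_k(u)$ about $0$. The remainder in the second expansion is at most $\frac1k\sum\|u\|_i^4=\mathcal O(\epsilon^4)$. This gives
$$h(\tilde\theta)=\tfrac12\|u\|^2-u^\top(\nabla^2h_k(0)-I)u-\tfrac12D^3h_k(0)[u,u,u]+\tfrac16D^3h(0)[u,u,u]+\mathcal O(\epsilon^4).$$
The first term has mean $\operatorname{tr}(\Sigma_g)/(2k)$. For the others, write $g=g_1(0)$ and $u=u'-g/k$, where $u'$ is centered and independent of $\xi_1$.

- By symmetry among the cases, the quadratic form has mean $\mathrm E[u^\top(H_1(0)-I)u]$. Since $\mathrm EH_1(0)=I$ and $\mathrm Eu'=0$, this equals $k^{-2}\mathrm E[g^\top(H_1(0)-I)g]=O(n^2/k^2)$.
- Only diagonal terms contribute to $\mathrm E\,D^3h(0)[u,u,u]$, so it is $O(n^{3/2}/k^2)$. The same holds with $u'$ in place of $u$.
- By symmetry and eqn. 7, $\mathrm E\,D^3h_k(0)[u,u,u]=\mathrm E\,D^3\ell_1(0)[u',u',u']+O(\epsilon^4)$. By independence, the expectation on the right equals $\mathrm E\,D^3h(0)[u',u',u']$.

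All three means are $O(\epsilon^4)$. ∎

### A.3 The Two Final Steps

Write $\hat\theta=z_2$ and $\hat d=\hat\theta-u$.

**Lemma 8.** *We have $\hat d=\mathcal O(\Lambda\epsilon^2)$, $\nabla\hat h(\hat\theta)=\mathcal O(\nu\epsilon^2)$ and $u^\top\nabla\hat h(\hat\theta)=\mathcal O(\nu\epsilon^4)$.*

**Proof.** By the definition of $z_0$, eqn. 11 and Lemma 7,
$$z_0-u=-B^{-1}\Big(\nabla h_k(u)-\frac1k\sum\rho_i+\epsilon^2P(u-\theta_0)\Big)=\mathcal O(\Lambda\epsilon^2).$$
Also $\nabla\hat h(u)=\nabla h_k(u)+\zeta=\mathcal O(\Lambda\epsilon^2)$. Lemma 5(a) and eqn. 4 now show, by induction, that $z_j-u$ and $\nabla\hat h(z_j)$ are $\mathcal O(\Lambda\epsilon^2)$ for $j=0,1,2$. In particular $z_j=\mathcal O(\epsilon)$.

Let $A_j$ be the average of $\nabla^2\hat h$ over the segment from $z_j$ to $z_{j+1}$. Then
$$\nabla\hat h(z_{j+1})=(B-A_j)B^{-1}\nabla\hat h(z_j),$$
and $B-A_j=\mathcal O(\nu/\Lambda^2)$ by Lemma 5(c). So $\nabla\hat h(z_1)$ and $\nabla\hat h(z_2)$ are $\mathcal O(\nu\epsilon^2/\Lambda)$.

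By eqn. 10, eqn. 11 and Lemma 5(d),
$$(A_1-B)u=\big(A_1-\nabla^2\hat h(u)\big)u+\frac1k\sum w_i\rho_i'-\epsilon^2Pu=\mathcal O(\Lambda\epsilon^2).$$
Since $B-A_1$ is symmetric,
$$u^\top\nabla\hat h(z_2)=\big((B-A_1)u\big)^\top B^{-1}\nabla\hat h(z_1)=\mathcal O(\nu\epsilon^4).\qquad∎$$

### A.4 Comparing the Two Estimates

Let $\delta=\hat\theta-\tilde\theta$, which is $\mathcal O(\Lambda\epsilon^2)$ by Lemmas 7 and 8. Let $\hat A$ be the average of $\nabla^2\hat h$ over the segment from $u$ to $\hat\theta$. Then $\nabla\hat h(\hat\theta)-\nabla h_k(\tilde\theta)=\zeta+\hat A\hat d-\tilde A\tilde d$, which rearranges to
$$\delta=-\zeta+\nabla\hat h(\hat\theta)-\nabla h_k(\tilde\theta)-(\hat A-\tilde A)\hat d-(\tilde A-I)\delta.\tag{12}$$
By Lemma 5, both $\hat A-I$ and $\tilde A-I$ are $\mathcal O(\nu/\Lambda^2)$. Hence
$$\delta=-\zeta+\mathcal O(\nu\epsilon^2).$$
Lemma 6 now gives $\mathrm E\|\delta\|^2\le C\nu\epsilon^4$, which is the distance bound in eqn. 6.

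Next we multiply eqn. 12 by $u^\top$. The two gradient terms contribute $\mathcal O(\nu\epsilon^4)$ by Lemmas 7 and 8. Lemma 5(d) gives $(\hat A-\tilde A)u=\zeta'+\mathcal O(\Lambda\epsilon^{11/4})$. Using $\hat d=\tilde d+\delta$, and Cauchy–Schwarz for $\delta^\top\zeta'$, we get
$$u^\top(\hat A-\tilde A)\hat d=\tilde d^\top\zeta'+\mathcal O_1(\nu\epsilon^4).$$
Since $(\tilde A-I)u=\mathcal O(\epsilon^2)$, we also have
$$u^\top(\tilde A-I)\delta=-u^\top(\tilde A-I)\zeta+\mathcal O(\nu\epsilon^4).$$

Finally, let $\chi=\nabla h(\tilde\theta)-u$, which is $\mathcal O(\epsilon^2)$. The Hessian of $h$ is bounded, so
$$\begin{aligned}h(\hat\theta)-h(\tilde\theta)&=(u+\chi)^\top\delta+\mathcal O_1(\nu\epsilon^4)\\&=-\big(u+\chi-(\tilde A-I)u\big)^\top\zeta-\tilde d^\top\zeta'+\mathcal O_1(\nu\epsilon^4).\end{aligned}$$
The vectors multiplying $\zeta$ and $\zeta'$ depend only on the cases, so both products have mean zero by Lemma 6. This proves eqn. 6. Combining it with Lemma 7 proves eqn. 5. ∎

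## Appendix B. Proofs of the Lower Bounds

### B.1 Proof of Proposition 2

The assumptions follow from Gaussian tail and density bounds, with $S_i=x_ix_i^\top$ and $H^*=I$.

Give the coordinates of $\theta^*$ independent priors with density $r^{-1}\cos^2(\pi t/(2r))$ on $[-r,r]$, where $r=4\pi/\sqrt n$. Each prior has Fisher information $\lambda=\pi^2/r^2=n/16$. Let $W=\sum_{i\le k}x_ix_i^\top$.

The matrix inequality of Van Trees (1968) bounds the Bayes error matrix below by the inverse of the sum of the data and prior information matrices. Applied conditionally on the inputs, it gives
$$\mathrm E\|\hat\theta-\theta^*\|^2\ge\mathrm E\operatorname{tr}(W+\lambda I)^{-1}\ge\mathrm E\operatorname{tr}W^{-1}-\lambda\,\mathrm E\operatorname{tr}W^{-2}.$$
The inverse Wishart moments (von Rosen, 1988) are
$$\mathrm E\operatorname{tr}W^{-1}=\frac n{k-n-1}\ge\frac nk+\frac{n^2}{k^2},\qquad\mathrm E\operatorname{tr}W^{-2}=\frac{n(k-1)}{(k-n)(k-n-1)(k-n-3)}\le\frac{8n}{k^2}.$$
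The claim follows because $h(\theta)-h(\theta^*)=\frac12\|\theta-\theta^*\|^2$. ∎

### B.2 Proof of Proposition 3

Take
$$\ell_i(\theta)=\tfrac12(\theta-x_i)^2-\tfrac12\cos(\theta+\phi_i),$$
where $x_i\sim\mathcal N(\theta^*,1)$ and $\phi_i$ is an independent uniform angle. Let $\theta_0=0$ and $|\theta^*|\le1$. Then $\frac12\le\ell_i''\le\frac32$, and A1–A3 hold with $S_i=\frac32$ and $P=H^*=1$.

Draw $\theta^*$ uniformly from $[-1,1]$, and write $\theta^\circ=\arg\min h_k$. We may assume $\mathrm E(\hat\theta-\theta^\circ)^2\le1/k$, since otherwise we are done. As $|\theta^\circ-\theta^*|\le2|h_k'(\theta^*)|$, it follows that $\mathrm E(\hat\theta-\theta^*)^2=O(1/k)$.

Let $y_i$ be the point chosen for case $i$, and put $s_i=\sin(y_i+\phi_i)$. For every $\theta$,
$$\ell_i'(\theta)=\ell_i'(y_i)+(\theta-y_i)+\big(\ell_i''(y_i)-1\big)\sin(\theta-y_i)-\tfrac12s_i\big(1-\cos(\theta-y_i)\big).$$

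Condition on $\theta^*$, the method's random choices, and everything it observes. For a discarded case this reveals $|s_i|$ and $o_i=s_i/2-(x_i-\theta^*)$. The likelihood factorizes over cases, so the signs of these $s_i$ are conditionally independent, with odds $\exp(o_i|s_i|)$. Let $V_i$ be the conditional variance of $s_i$. Then
$$\tfrac94k^2\,\mathrm E(\hat\theta-\theta^\circ)^2\ge\mathrm E\big(kh_k'(\hat\theta)\big)^2\ge\tfrac14\,\mathrm E\sum_{i\text{ discarded}}V_i\big(1-\cos(\hat\theta-y_i)\big)^2.$$

Put $N=\lceil4(M+1)\rceil$ and $d=1/(20\sqrt N)$. For $i\le N$ consider three events.

1. $|s_i|\ge\frac14$ and $|x_i-\theta^*|\le2$. This has probability at least $\frac34$. For a discarded case it implies $V_i\ge c$.
2. $|\hat\theta-\theta^*|\le d/2$. This fails with probability at most $\frac1{10}$ when $k\ge C(M+1)$.
3. $y_i-\theta^*$ is at distance more than $d$ from $2\pi\mathbb Z$. This also fails with probability at most $\frac1{10}$, as we now show.

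By sufficiency, $y_i$ is a randomized function of the mean $\bar x$ of $x_1,\dots,x_N$. Each value of $y_i$ violates the third condition on a set of $\theta^*$ of prior mass at most $d$. Writing $\varphi$ for the standard normal density, the failure probability is therefore at most
$$d\int\sup_{|\theta|\le1}\sqrt N\,\varphi\big(\sqrt N(\bar x-\theta)\big)\,\mathrm d\bar x\le2d\sqrt N=\tfrac1{10}.$$

So the expected number of discarded $i\le N$ satisfying all three events is at least $N/2-M\ge N/4$. Each contributes at least $c'd^4$ to the sum above, for a total of at least $c''/N$. ∎

## Appendix C. Some Self-contained Technical Results

We use the following inequality (Ricard and Xu, 2016; see also Huang et al., 2022). If $U$ and $V$ are random vectors in a Euclidean space with $\mathrm E[V\mid U]=0$, and $p\ge2$, then
$$(\mathrm E\|U+V\|^p)^{2/p}\le(\mathrm E\|U\|^p)^{2/p}+(p-1)(\mathrm E\|V\|^p)^{2/p}.\tag{13}$$
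We keep the normalization and notation of Appendix A.

**Lemma 9.** *Let $N\ge n$. Put $W=1$ for unit weights and $W=1/p_N$ for the weights $w_i$. For $R\ge0$ let*
$$Z=\sup_{\|v\|\le1}\frac1N\sum_{i\le N}a_i(\|v\|_i-R)_+^2.$$
*Then for all $x\ge0$,*
$$\Pr\Big(Z>8Ke^{-R^2/(4K)}+4KW\,\frac{2n+x}N\Big)\le e^{-x}.$$
*Moreover, $\sum_{i\le N}a_iS_i$ and $\sum_{i\le N}a_i$ are $\mathcal O(N)$, and $\nabla^2h_k(0)-I=\mathcal O(\epsilon)$.*

**Proof.** The function $t/\log^2(e+t)$ is increasing, so $0\le a_i\le W\le N/n$ for $i\le N$.

Scale a $\frac12$-net of the unit sphere by $2$. This gives at most $5^n$ vectors of norm $2$ whose convex hull contains the unit ball. The expression defining $Z$ is convex in $v$, so it suffices to bound it at these vectors.

Fix one of them, and put $Y_i=(\|v\|_i-R)_+^2/(4K)$ and $\beta=2e^{-R^2/(4K)}$. From A2 and $(t-R)_+^2\le(t^2-R^2)_+$ we get $\mathrm Ee^{Y_i}\le1+\beta$. By convexity, $e^{a_iY_i/W}-1\le(a_i/W)(e^{Y_i}-1)$. Since $\mathrm Ea_i=1$, independence gives
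$$\mathrm E\exp\Big(\sum_{i\le N}a_iY_i/W\Big)\le\exp(N\beta/W).$$
Markov's inequality and a union bound prove the tail estimate.

Taking $R=0$ bounds $\sum a_iS_i$. The same calculation with $Y_i=1$ bounds $\sum a_i$. Finally, for a unit vector $v$, the variable $v^\top H_i(0)v$ lies in $[0,\|v\|_i^2]$ and has mean $1$. Bernstein's inequality on a $\frac14$-net (Vershynin, 2018) gives
$$\|\nabla^2h_k(0)-I\|\le C\Big(\sqrt{\tfrac{n+x}k}+\tfrac{n+x}k\Big)$$
with probability at least $1-2e^{-x}$, which proves the last claim. ∎

**Lemma 10.** *There is a choice of $\mu$, depending only on $K$, for which the construction of Section 3.1 gives $\theta_i=\mathcal O(\epsilon_i)$ and $P,P^{-1}=\mathcal O(1)$.*

**Proof.** *A well-conditioned $P$.* Suppose $P$ is fixed and $t_0I\preceq P\preceq32KI$. Here $t_0\le1/K$ depends only on $K$ and is chosen below. The set onto which eqn. 3 projects then contains $0$, and lies in a ball whose radius $r_1$ depends only on $K$.

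The third derivative of $h$ is bounded, so $\nabla^2h\succeq I/2$ on a ball of some radius $r_0=r_0(K)\le r_1$. By convexity, on the projection set,
$$\theta^\top\nabla h(\theta)=\int_0^1\theta^\top\nabla^2h(t\theta)\,\theta\,\mathrm dt\ge\frac{r_0}{2r_1}\|\theta\|^2\ge\mu\|\theta\|_P^2,\qquad\mu=\frac{r_0}{64Kr_1}.$$
On the same set $\nabla h$ is bounded. For each fixed $\theta$ in it,
$$\|g_i(\theta)\|\le\|g_i(0)\|+\|S_i\|^{1/2}\|\theta\|_i=\mathcal O(\sqrt n).$$

Put $b_i=(\mathrm E\|\theta_i\|_P^p)^{2/p}$. The projection does not increase the $P$-norm, so eqn. 13 gives
$$b_{i+1}\le\frac{i-1}{i+1}\,b_i+\frac{Cn}{(i+1)^2}.$$
Multiplying by $i(i+1)$ and summing gives $b_{i+1}\le Cn/(i+1)$. The iterates are also bounded, so $\theta_i=\mathcal O(\epsilon_i)$. This settles case A3(a).

*An estimated $P$.* Under A3(b), let $P$ be an average of $N\ge16n$ matrices $H_i(\theta_0)$. Lemma 9 with $R=0$ gives
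$$\Pr(\|P\|>\tau)\le e^{-N\tau/(8K)}\qquad\text{for }\tau\ge32K.$$

The lower tail is controlled by a small-ball argument (compare Mourtada, 2022). Suppose $\lambda_{\min}(P)\le t$ and $\|P\|\le1/t$. Then some $v$ in a $t$-net of the unit sphere has $v^\top Pv\le4t$. At least half of the $N$ terms $v^\top H_i(\theta_0)v$ are then at most $8t$. By A3(b),
$$\Pr\big(\lambda_{\min}(P)\le t\big)\le e^{-N/(8Kt)}+(3/t)^n(128K^2t)^{N/4}\le t^{N/16}$$
for all $t\le t_0$, provided $t_0$ is small enough in terms of $K$. Since $N\ge C_0n/2$, these tail bounds give $P,P^{-1}=\mathcal O(1)$.

They also show that $t_0I\preceq P\preceq32KI$ except with probability $2e^{-cN}$. When this holds, we apply the first part of the proof, conditionally on $P$, to the other $N$ cases of the block. Otherwise the end point has norm at most $K+6K^{3/2}\|P^{-1}\|^{1/2}$. By Hölder's inequality the end point is therefore $\mathcal O(\sqrt{n/N})$.

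Every index in the next block satisfies $i\le8N$, so $\theta_i=\mathcal O(\epsilon_i)$ there. In the first block, $\|\theta_i\|\le K$ and $\epsilon_i\ge C_0^{-1/2}$. ∎
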